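# THE PRICE OF AN UNKNOWN SLOPE: MODERATE DEVIATIONS FOR ADAPTIVE ROBBINS–MONRO PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive Robbins–Monro procedures attain the optimal asymptotic variance without knowing the slope of the regression function at its root. We prove that such adaptation is impossible for moderate deviations of size $n^{\nu-1/2}$, $0<\nu<\frac12$. Even in linear regression with normal errors, no sequential design has design points with the optimal rate, for every root, at two different slopes. When the slope is known to lie in an interval with endpoint ratio $\kappa$, we identify the best guaranteed efficiency $e^*(\kappa)$ as the value of a deterministic control problem. We construct designs approaching this value for nonlinear regression functions under a sector condition and with sub-Gaussian errors. As $\kappa\to\infty$, $e^*(\kappa)\sim\log\log\kappa/(2\log\kappa)$, whereas the best fixed gain guarantees about $4/\kappa$. At slowly varying multiples of $n^{-1/2}$, the loss can be made arbitrarily small.

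*Keywords:* Robbins–Monro process; adaptive design; moderate deviation; minimax efficiency

2020 Mathematics Subject Classification: Primary 62L20; Secondary 60F10, 62L05

## 1. Introduction

Suppose that an experiment run at level $x$ returns a noisy value of $M(x)$, and that we wish to run it at the unknown root $\theta$ of $M$. The procedure of Robbins and Monro [13] chooses the levels by

$$X_{n+1}=X_n-\frac an Y_n,\qquad Y_n=M(X_n)+V_n, \tag{1.1}$$

where the errors $V_n$ have mean zero and variance $\sigma^2$. Write $\beta=M'(\theta)$. Chung [4] and Sacks [14] showed, under regularity conditions and for $a\beta>\frac12$, that $\beta\sqrt n(X_n-\theta)$ is asymptotically normal with variance $\sigma^2/e$, where

$$e=\frac{2a\beta-1}{(a\beta)^2}. \tag{1.2}$$

This efficiency equals one only for the unknown gain $a=1/\beta$. Venter [16] therefore estimated $\beta$ during the experiment. Lai and Robbins [8, 9] constructed adaptive schemes in which the levels themselves have the optimal asymptotic variance, and the cost $\sum_{k\le n}(X_k-\theta)^2$ is almost surely asymptotic to $\sigma^2\beta^{-2}\log n$. By these criteria, nothing is lost by not knowing the slope.

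When $X_n$ is a dose or a control setting, the probability that it is far from $\theta$ also matters. Exponential bounds and large deviation results for deterministic step sizes were obtained by Woodroofe [17], Frikha and Menozzi [6], Bajović *et al.* [2], and Hult *et al.* [7]. Miao and Dong [10] gave the moderate deviation principle

$$\lim_{n\to\infty}\frac1{b_n^2}\log\mathbb P\big(\beta\sqrt n|X_n-\theta|\ge rb_n\big)=-\frac{e\,r^2}{2\sigma^2}, \tag{1.3}$$

with $e$ as in (1.2). They assume bounded errors, a bounded second derivative, a sector condition $K_1\le M(x)/(x-\theta)\le K_2$, and $a\beta>1$. Their scales include $b_n=n^\nu$, $0<\nu<\frac12$.

Can an adaptive procedure achieve (1.3) with $e=1$? We consider this question for all sequential designs and obtain three answers.

(a) Let $b_n=n^\nu$, $0<\nu<\frac12$. If a design has efficiencies at least $e_1,e_2\in(0,1]$ in the linear normal models with slopes $\beta_1,\beta_2$, for every root, then

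$$\beta_1\sqrt{1/e_1-1}+\beta_2\sqrt{1/e_2-1}\ \ge\ |\beta_1-\beta_2|. \tag{1.4}$$

Thus a design is efficient for at most one slope.

(b) At these scales, the best efficiency that can be guaranteed under the sector condition, with sub-Gaussian errors, is a number $e^*(\kappa)$ depending only on $\kappa=K_2/K_1$. We characterize it exactly and construct designs approaching it. For small $\kappa$, adaptation is almost useless: when $\kappa=2$, a fixed gain gives $8/9$ in the linear normal models, and no design guarantees more than $9/10$. For large $\kappa$, adaptation improves the guarantee from about $4/\kappa$ to about $\log\log\kappa/(2\log\kappa)$.

(c) If $b_n$ is slowly varying, a design tuned to $b_n$ can guarantee any efficiency below one. However, designs with the logarithmic cost of Lai and Robbins remain subject to (1.4) as soon as $b_n^2/\log n\to\infty$.

These statements concern the levels $X_n$, which are also the estimates in [8, 10, 13]. They do not restrict a separate estimator computed from a more dispersed design, such as the average of Polyak and Juditsky [11]. This distinguishes them from the work of Carmon and Hinder [3] on the cost of unknown problem parameters, and of van Parys [15] on optimal failure exponents, both of which assess the final output of a convex optimization method. We know of no earlier result showing that an unknown slope forces a loss in (1.3).

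The proofs reduce efficiency to a deterministic inequality between the current error and a residual sum of squares. One direction uses a change of measure in the manner of Bahadur [1]. Inequalities of this type, with residual sums of squares as the state, are familiar in minimax adaptive control; see Didinsky and Başar [5] and Rantzer [12]. Here the resulting game is solved by a rule that revises its gain only when the standardized mean response sets a record. Section 2.1 contains the assumptions and the definition of $e^*$, Section 2.2 the two pathwise inequalities, and Section 2.3 the theorems.

## 2. Main results

### 2.1. Assumptions and notation

Fix known constants $0<K_1<K_2$ and put $\kappa=K_2/K_1$.

**Assumption 2.1.** *The errors $V_n$ are independent and identically distributed, with mean zero, variance $\sigma^2>0$, and $\mathbb E\exp(cV_1^2)<\infty$ for some $c>0$.*

**Assumption 2.2.** *The Borel function $M\colon\mathbb R\to\mathbb R$ vanishes at $\theta$, is continuously differentiable near $\theta$, and satisfies $K_1\le M(x)/(x-\theta)\le K_2$ for $x\ne\theta$. We write $\beta=M'(\theta)$.*

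**Assumption 2.3.** *The positive sequence $b_n\to\infty$ is regularly varying with index $\nu\in[0,\frac12)$.*

A *model* is an error law and a regression function satisfying Assumptions 2.1 and 2.2. The *normal model $(\beta,\theta)$* has $M(x)=\beta(x-\theta)$ and standard normal errors.

A *design* chooses each $X_n$ as a measurable function of $Y_1,\dots,Y_{n-1}$ and an independent randomization, where $Y_k=M(X_k)+V_k$. Its *efficiency* in a model is the supremum of those $e\ge0$ for which

$$\limsup_{n\to\infty}\frac1{b_n^2}\log\mathbb P\big(\beta\sqrt n|X_n-\theta|\ge rb_n\big)\le-\frac{e\,r^2}{2\sigma^2}\quad\text{for all }r>0. \tag{2.1}$$

No uniformity of the convergence in $\theta$ or $M$ is required.

We now define the control problem. Let $e\in(0,1)$, $\gamma=e/(1-e)$, and $G\ge2\kappa$. A *control* is a positive step function $u$ on $[1,\infty)$, with finitely many steps in each bounded interval. Define $U$ and $J_w$, $1\le w\le\kappa$, by

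$$J_w(s)=\gamma(G-w)^2+\int_1^s\frac{\big(U(t)+w(u(t)-t/2)\big)^2}{u(t)}\,dt,\qquad U(s)=s+\sqrt{J_1(s)/\gamma}. \tag{2.2}$$

For $w=1$ this is a scalar differential equation, locally Lipschitz in $J_1>0$ and of linear growth. Hence it has a unique solution.

**Definition 2.1.** The number $e\in(0,1)$ is *admissible* if, for some $G\ge2\kappa$,

$$\sqrt\gamma\,(w-1)s\le\sqrt{J_1(s)}+\sqrt{J_w(s)} \tag{2.3}$$

for all controls, all $s\ge1$, and all $w\in[1,\kappa]$. Let $e^*(\kappa)$ be the supremum of the admissible numbers.

Consider real pairs $(x_i,y_i)$ with positive weights $\omega_i$. Put $t_j=\sum_{i\le j}\omega_i$ and $h_j=\omega_j/t_j$, and let $\bar x_j,\bar y_j$ be the weighted means up to index $j$. Define

$$q_j=\sqrt{t_j}\,\bar y_j,\qquad p_j=\sqrt{t_j}(\bar x_j-x_{j+1}),\qquad v_j=\sqrt{t_j}(y_{j+1}-\bar y_j),$$

$$S_j(w,\vartheta)=\sum_{i\le j}\omega_i(x_i-\vartheta-wy_i)^2,\qquad R_j(w)=\min_\vartheta S_j(w,\vartheta).$$

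**Lemma 2.1.** *We have*

$$q_{j+1}=\frac{q_j+h_{j+1}v_j}{\sqrt{1-h_{j+1}}},\qquad R_{j+1}(w)=R_j(w)+h_{j+1}(p_j+wv_j)^2. \tag{2.4}$$

*Moreover, for $0<e<1$,*

$$\min_\vartheta\big\{S_j(w,\vartheta)-e\,t_j(x_{j+1}-\vartheta)^2\big\}=R_j(w)-\frac e{1-e}(p_j-wq_j)^2. \tag{2.5}$$

*Proof.* The identities (2.4) are the updating formulas for a weighted mean and a weighted centered sum of squares. With $z=\sqrt{t_j}(x_{j+1}-\vartheta)$, the expression in braces equals $R_j(w)+(z+p_j-wq_j)^2-ez^2$. Minimizing over $z$ gives (2.5). □

Efficiency is unchanged by rescaling the levels. We therefore take $K_2=1$, so that $1/\beta\in[1,\kappa]$. The letters $c$ and $C$ denote positive constants that may change from line to line. A sequence of events is *negligible* if $b_n^{-2}$ times the logarithm of its probability tends to $-\infty$.

### 2.2. Pathwise inequalities

The first proposition says that a design with a given efficiency must keep (2.5) bounded below, even when the mean responses are chosen by an opponent. For $\nu=0$ we need the additional condition

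$$\frac{b_n^2}{\log n}\to\infty,\qquad \frac1{b_n^2}\sum_{k\le n}(X_k-\theta)^2\to0\quad\text{in probability}. \tag{2.6}$$

**Proposition 2.1.** *Let Assumption 2.3 hold, and let $w>1$ and $e_1,e_w\in(0,1)$. Suppose that a design has efficiency greater than $e_a$ in the normal model $(1/a,\theta)$, for $a\in\{1,w\}$ and every $\theta$. If $\nu=0$, suppose also that (2.6) holds in these models. Put $\ell_a=\sqrt{1/e_a-1}$, and fix $B>0$ and an integer $T\ge1$. Then the following holds for all large $n$.*

*Give each index $k\ge1$ weight $1/n$. Let $y_k=x_k$ for $k\le n$, and for $k>n$ let $y_k$ be any Borel function of $x_1,\dots,x_k$ with $|y_k|\le B$. There is a real sequence $(x_k)$ such that $\sum_{k\le n}x_k^2\le n$ and*

$$|p_k-aq_k|\le\ell_a\sqrt{R_k(a)+1},\qquad n\le k\le Tn,\quad a\in\{1,w\}. \tag{2.7}$$

*Proof.* If $\nu>0$, then (2.6) is automatic. Indeed, (2.1) and the Borel–Cantelli lemma give $\sqrt k(X_k-\theta)/b_k\to0$ almost surely, and $\sum_{k\le n}b_k^2/k\sim b_n^2/(2\nu)$ by Karamata's theorem.

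*Step 1: local uniformity.* Let $I\subset(0,\infty)$ be a compact interval. Let $\mathcal G_N$ be the set of $\theta$ for which, in both models $(1/a,\theta)$,

$$\mathbb P\big(\sqrt k|X_k-\theta|\ge arb_k\big)\le\exp(-e_ar^2b_k^2/2)\qquad(k\ge N,\ r\in I). \tag{2.8}$$

The efficiencies strictly exceed $e_a$, so monotonicity in $r$ and a finite grid in $I$ show that $\bigcup_N\mathcal G_N=\mathbb R$. Each $\mathcal G_N$ is closed, because the law of the first $k$ responses is continuous in $\theta$ in total variation: the relative entropy between roots $\theta$ and $\theta'$ is $k(\theta-\theta')^2/(2a^2)$. By Baire's theorem, some $\mathcal G_N$ has an interior point. Fix such a point $\theta$.

*Step 2: change of measure.* Put $x_k=\sqrt n(X_k-\theta)/b_n$. Let $\mathbb Q$ be the law obtained by running the design with responses

$$Y_k=b_nn^{-1/2}y_k+V_k,$$

where the $V_k$ are standard normal. Up to time $n$ this is the model $(1,\theta)$. Thus $\mathbb Q(\sum_{k\le n}x_k^2\le n)\to1$ by (2.6).

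Fix an integer $\Gamma\ge1$ and a finite set $\Theta\subset\mathbb R$ containing $0$. For $\vartheta\in\Theta$, let $\mathbb P'$ be the law in the normal model $(1/a,\theta+\vartheta b_n/\sqrt n)$. For $n\le k\le Tn$ and $z\in\{\frac14,\frac24,\dots,\Gamma\}$, consider

$$A=\big\{S_k(a,\vartheta)\le z,\ \ e_at_k(x_{k+1}-\vartheta)^2\ge z+\tfrac14\big\}.$$

The ratios $b_{k+1}/b_n$ are bounded above and away from zero. Hence (2.8), with $I$ chosen according to $T$, $\Gamma$, $w$, $e_1$, and $e_w$, gives for large $n$

$$\mathbb P'(A)\le\exp\big(-(z+\tfrac14)b_n^2/(2a^2)\big).$$

The density of $\mathbb Q$ with respect to $\mathbb P'$ up to time $k$ is

$$\Lambda=\exp\Big(\sum_{i\le k}\Delta_iV_i'-\frac12\sum_{i\le k}\Delta_i^2\Big).$$

Here $V_i'$ are the errors under $\mathbb P'$, the $\Delta_i$ are predictable, and $\sum_{i\le k}\Delta_i^2=b_n^2S_k(a,\vartheta)/a^2$. For $\rho>1$, the exponential martingale with coefficients $\rho\Delta_i$ yields

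$$\mathbb E'(\Lambda^\rho\mathbf 1_A)\le\exp\big((\rho^2-\rho)zb_n^2/(2a^2)\big).$$

Hölder's inequality with $\rho=1+1/(8\Gamma)$ now gives

$$\mathbb Q(A)\le\exp\Big(-\frac{\rho-1}{\rho}\big(z+\tfrac14-\rho z\big)\frac{b_n^2}{2a^2}\Big)\le\exp(-cb_n^2).$$

There are $O(n)$ such events, and $b_n^2/\log n\to\infty$. Consequently there is a path with $\sum_{k\le n}x_k^2\le n$ on which, for all the above $k,a,\vartheta$,

$$S_k(a,\vartheta)\le\Gamma\quad\Longrightarrow\quad e_at_k(x_{k+1}-\vartheta)^2\le S_k(a,\vartheta)+\tfrac12. \tag{2.9}$$

*Step 3: choice of $\Gamma$ and $\Theta$.* Write $S_k=S_k(1,0)$, so that $S_n=0$. As long as $S_k\le\Gamma$, (2.9) gives

$$x_{k+1}^2\le\frac{S_k+1}{e_1},\qquad S_{k+1}\le S_k+\frac2n\Big(B^2+\frac{S_k+1}{e_1}\Big).$$

Gronwall's inequality bounds $S_k$ by a constant depending only on $B,T,e_1$. If $\Gamma$ exceeds that constant, the bound persists up to $k=Tn$, and $|x_k|\le C$ for $n<k\le Tn+1$.

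It follows that the minimizers in (2.5), with $(a,e_a)$ in place of $(w,e)$, lie in a bounded interval on which $S_k(a,\cdot)$ is bounded. These bounds do not depend on $\Gamma$, $\Theta$, or $n$. Take $\Gamma$ larger than them, and let $\Theta$ be a grid of mesh $(2T)^{-1/2}$ in that interval. The quadratic in (2.5) has leading coefficient at most $T$, so its minimum over $\Theta$ is within $\frac12$ of its minimum over $\mathbb R$. By (2.9), the latter is at least $-1$. This is (2.7). □

We next construct a rule in the opposite direction. Fix an admissible $e$, with $\gamma$ and $G$ as in Definition 2.1, and let $0<h<\frac12$.

**The record rule.** Start from a level $x_1$ and a number $Q_0>0$, and put $U_0=GQ_0$. Add the fictitious observation $(x_0,y_0)=(x_1,0)$. Choose the weights so that $t_j=(1-h)^{-j}$; thus $h_j=h$ for $j\ge1$. Given the successive responses $y_j$, set

$$x_{j+1}=\bar x_j-\frac{U_j}{Q_j}\bar y_j,\qquad Q_{j+1}=\max(Q_j,|q_{j+1}|). \tag{2.10}$$

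If $Q_{j+1}=Q_j$, put $U_{j+1}=U_j$. Otherwise put $u=|q_{j+1}-q_j|/h$ and solve

$$\gamma\frac d{ds}(U-s)^2=\frac{(U+u-s/2)^2}{u},\qquad U(Q_j)=U_j,\quad U(s)>s, \tag{2.11}$$

on $[Q_j,Q_{j+1}]$. Then put $U_{j+1}=\min\{U(Q_{j+1}),GQ_{j+1}\}$.

**Proposition 2.2.** *Let $e$ be admissible and $0<e'<e$. If $h$ is small enough, depending only on $e,e',G,\kappa$, the record rule satisfies*

$$e'(x_{j+1}-\theta)^2\le(1-h)^j\big\{(x_1-\theta)^2+\gamma G^2Q_0^2\big\}+h\sum_{i=1}^j(1-h)^{j-i}(x_i-\theta-wy_i)^2 \tag{2.12}$$

*for every real sequence $(y_i)$, every $j\ge0$, every $\theta\in\mathbb R$, and every $w\in[1,\kappa]$.*

**Remark 2.1.** If $U_j/Q_j$ equals a constant $a$, then (2.10) reduces to $x_{j+1}=x_j-ahy_j$. This least squares form of the Robbins–Monro recursion goes back to Lai and Robbins [8]. Thus $U_j/Q_j$ is an adaptive gain.

*Proof of Proposition 2.2.* Join the successive pieces in (2.11) to obtain right-continuous functions $u(s)$ and $U(s)$ on $[Q_0,Q_j]$, with $U(Q_i)=U_i$. The only jumps of $U$ are downward, to the value $Gs$. Put $v(s)=u(s)-s/2$ and

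$$H_w(s)=\gamma G^2Q_0^2+\int_{Q_0}^s\frac{(U+wv)^2}{u}\,dt.$$

Constants in this proof depend only on $\gamma$, $G$, and $\kappa$.

*Step 1.* We show that

$$\gamma(U(s)-ws)^2\le H_w(s). \tag{2.13}$$

Since $v>-s/2$, the function $w\mapsto(U+wv)^2/(U-ws)$ is nondecreasing on $[0,U/s)$. Indeed, its logarithmic derivative is $2v/(U+wv)+s/(U-ws)\ge0$. Therefore, wherever $U>ws$,

$$\gamma\frac d{ds}(U-ws)^2\le2\gamma(U-ws)(U'-1)=\frac{U-ws}{U-s}\,\frac{(U+v)^2}u\le\frac{(U+wv)^2}u.$$

As the jumps are downward, it follows that $\gamma(U-ws)_+^2\le H_w$.

For the other sign, let $s_0$ be the last of the points $Q_i\le s$ at which $U_i=GQ_i$. The bound just proved gives $H_w(s_0)\ge\gamma(G-w)^2s_0^2$. After division of $s,u,U$ by $s_0$, the function $U$ on $[s_0,s]$ solves (2.2), and $H_w/s_0^2\ge J_w$. Hence (2.3) gives $ws-U(s)\le\sqrt{H_w(s)/\gamma}$. This proves (2.13).

*Step 2.* With $Q=Q_j$, we show that

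$$\int_{Q_0}^Q\frac{(s/2+u)^2}{u}\,ds\le CH_w(Q). \tag{2.14}$$

On the set where $U\ge(\kappa+1)s$, the integrand is at most $H_w'$. On its complement, the integrand is at most $\gamma\Phi'$, where $\Phi(s)=\min(U-s,\kappa s)^2$. Because $G\ge\kappa+1$, the function $\Phi$ is continuous and nondecreasing. Thus the integral is at most $H_w(Q)+\gamma\kappa^2Q^2$.

It remains to check that $Q^2\le CH_w(Q)$. This is clear if $Q\le2Q_0$, so let $Q>2Q_0$. If $|U-ws|\ge s/4$ somewhere on $[Q/2,Q]$, use (2.13). Otherwise $H_w'(s)\ge(s/4+u)^2/u\ge s$ throughout that interval, and we integrate.

*Step 3.* Consider an index $i$ with $Q_{i+1}>Q_i$. By a change of signs, assume that $q_{i+1}=Q_{i+1}$. Then $[Q_i,Q_{i+1}]$ is contained in $[q_i,q_{i+1}]$, which has length $hu$. For $s\in[Q_i,Q_{i+1})$, (2.4) and (2.10) give

$$v_i=u-\frac{1-\sqrt{1-h}}hQ_{i+1}=v(s)+O(h(s+u)),\qquad p_i=\frac{U_i}{Q_i}q_i=U_i+O(hu).$$

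Integrating (2.11) gives

$$0\le U(s)-U_i\le hu+\sqrt{h/\gamma}\,(U(s)+u).$$

Since $U_i\le Gs$, this difference is $O(\sqrt h(s+u))$ for small $h$. Hence

$$|U(s)+wv(s)|\le|p_i+wv_i|+C\sqrt h\,(s/2+u).$$

Each interval $[Q_i,Q_{i+1})$ has mass at most $h$ under $ds/u$. Minkowski's inequality, (2.4), and (2.14) therefore imply

$$\sqrt{H_w(Q_j)}\le\sqrt{\gamma G^2Q_0^2+R_j(w)}+C\sqrt{hH_w(Q_j)}.$$

Finally, $|p_j-wq_j|\le|U_j-wQ_j|$, because $|q_j|\le Q_j$. For small $h$, (2.13) gives

$$\frac{e'}{1-e'}(p_j-wq_j)^2\le\gamma G^2Q_0^2+R_j(w).$$

Apply (2.5) and divide by $t_j$ to obtain (2.12). □

### 2.3. Moderate deviation efficiency

We can now state the main theorems.

**Theorem 2.1.** *Let Assumption 2.3 hold, and let $\beta_1,\beta_2>0$ and $e_1,e_2\in(0,1]$. Suppose that a design has efficiency at least $e_i$ in the normal model $(\beta_i,\theta)$, for $i=1,2$ and every $\theta$. If $\nu=0$, suppose also that (2.6) holds in these models. Then (1.4) holds.*

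**Theorem 2.2.** *Let Assumption 2.3 hold with $0<\nu<\frac12$.*

(i) *For every design, the infimum of the efficiency over the normal models with $K_1\le\beta\le K_2$ is at most $e^*(\kappa)$.*

(ii) *For every $e<e^*(\kappa)$ there is a design, depending only on $e,K_1,K_2$, whose efficiency is at least $e$ in every model satisfying Assumptions 2.1 and 2.2.*

**Theorem 2.3.** *With $\delta=(\kappa-1)/(\kappa+1)$, we have*

$$1-\delta^2\le e^*(\kappa)\le\frac1{1+\delta^2}\qquad\text{for all }\kappa>1,$$

*and*

$$e^*(\kappa)\sim\frac{\log\log\kappa}{2\log\kappa}\qquad\text{as }\kappa\to\infty.$$

**Theorem 2.4.** *Let Assumption 2.3 hold with $\nu=0$. For every $e<1$ there is a design, depending only on $e,K_1,K_2$ and $(b_n)$, whose efficiency is at least $e$ in every model satisfying Assumptions 2.1 and 2.2.*

**Remark 2.2.** A design with cost $O(\log n)$, such as those of [8, 9], satisfies (2.6) whenever $b_n^2/\log n\to\infty$. At those scales it is efficient for at most one slope. Theorems 2.2 and 2.3 also show that, for $\nu>0$, no design has efficiency bounded away from zero over all positive slopes.

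**Remark 2.3.** The constructions cover bounded errors, as in [10], and do not use the error law. The impossibility statements use normal errors. We do not have a closed form for $e^*(\kappa)$, and we do not claim that the supremum over designs is attained.

We first record what Proposition 2.1 gives when the mean response jumps to a constant.

**Lemma 2.2.** *In Proposition 2.1, let $n\le k\le Tn$ and suppose that $y_i=1$ for $n<i\le k$. Put $F_k=R_k(1)+1$ and $\alpha=(1+\ell_1)^2$. Then*

$$t_k-2\le\sqrt{t_k}\,q_k\le t_k,\qquad \sqrt{R_k(w)+1}\le\sqrt{F_k}+2(w-1),\qquad F_k\le t_k^\alpha.$$

*If $\ell_1<1$, then also $F_k\le t_k/(1-\ell_1)^2$. Moreover,*

$$(w-1)\frac{t_k-2}{\sqrt{t_k}}\le(\ell_1+\ell_w)\sqrt{F_k}+2\ell_w(w-1). \tag{2.15}$$

*Proof.* The first assertion follows from $|n^{-1}\sum_{i\le n}x_i|\le1$. The number $\sqrt{R_k(w)}$ is the weighted distance from $(x_i-wy_i)_{i\le k}$ to the constant sequences, and $n^{-1}\sum_{i\le k}(y_i-1)^2\le4$. The triangle inequality gives the second assertion.

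For $n\le i<k$ we have $q_i+v_i=\sqrt{t_i}$. Thus (2.4) and (2.7) give

$$F_{i+1}\le F_i+\frac1i\big(\sqrt{t_i}+\ell_1\sqrt{F_i}\big)^2.$$

Both bounds on $F_k$ follow by induction from $F_n=t_n=1$ and $t_{i+1}=t_i(1+1/i)$. Finally, (2.15) follows from (2.7) and

$$(w-1)q_k\le|p_k-q_k|+|p_k-wq_k|. \tag{2.16}$$

□

*Proof of Theorem 2.1.* We may assume that $\beta_1=1$ and $\beta_2=1/w$ with $w>1$. Apply Proposition 2.1 with efficiencies slightly below $e_1,e_2$, and with $y_k=1$ for all $k>n$. If $\ell_1<1$, use (2.15) at $k=Tn$, divide by $\sqrt T$, and let $T\to\infty$. This gives

$$w-1\le\frac{\ell_1+\ell_w}{1-\ell_1},\qquad\text{that is,}\qquad 1-\frac1w\le\ell_1+\frac{\ell_w}w.$$

The last inequality is trivial if $\ell_1\ge1$. Letting the two efficiencies increase to $e_1,e_2$ proves (1.4). □

*Proof of Theorem 2.2(i).* By Theorem 2.1 the infimum is less than one. It suffices to show that every positive $e$ below it is admissible.

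Suppose that such an $e$ is not admissible. Put $\gamma=e/(1-e)$, $\alpha=(1+\gamma^{-1/2})^2$, and $C_0=(2^\alpha+2\kappa)^2$. Choose $G\ge2\kappa$ with $\gamma(G-\kappa)^2\ge C_0+1$. For some control $u$, some $w\in(1,\kappa]$, and some $s^*$, inequality (2.3) fails at $s^*$. Necessarily $ws^*>U(s^*)\ge G$, so $s^*>2$.

We use Proposition 2.1 with $e_1=e_w=e$ and the following responses. Put $y_k=1$ for $n<k\le4n$. Write $v(s)=u(s)-s/2$, and let $[\,\cdot\,]$ denote truncation to $[-1,1]$. For $k\ge4n$ with $1\le q_k<s^*$, choose $y_{k+1}=(q_k+v_k)/\sqrt{t_k}$, where

$$v_k=\begin{cases}v(q_k),&v(q_k)\ge0,\\ v(q_k)\,[\,p_k/U(q_k)\,],&v(q_k)<0.\end{cases}$$

For the other $k\ge4n$, put $y_{k+1}=0$. These responses are bounded independently of $n$.

By Lemma 2.2, we have $1\le q_{4n}\le2$ and

$$R_{4n}(a)+1\le C_0\le J_a(1)-1,\qquad a\in\{1,w\}.$$

Since $v_k\ge v(q_k)$, (2.4) shows that, until $q_k$ reaches $s^*$,

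$$\big(1-O(n^{-1})\big)\frac{u(q_k)}{k+1}\le q_{k+1}-q_k\le\frac Cn. \tag{2.17}$$

Hence $q_k$ reaches $s^*$, with overshoot $O(1/n)$, before time $Tn$. Here $T$ depends only on $u$ and $s^*$, so it may be fixed before applying the proposition.

We claim that $R_k(a)+1\le J_a(q_k)$ for $a\in\{1,w\}$, up to and including that time. If the claim holds at $k$, then (2.7) gives $|p_k|\le U(q_k)$. In both cases of the definition of $v_k$, it follows that

$$|p_k+av_k|\le|U(q_k)+av(q_k)|.$$

By (2.4) and (2.17),

$$R_{k+1}(a)-R_k(a)\le\big(1+O(n^{-1})\big)J_a'(q_k)(q_{k+1}-q_k),$$

where $J_a'$ denotes the piecewise continuous integrand in (2.2). Summing from $4n$ gives a Riemann sum of mesh $O(1/n)$. Therefore

$$R_{k+1}(a)\le R_{4n}(a)+J_a(q_{k+1})-J_a(1)+o(1),$$

uniformly in $k$. For large $n$, the claim follows by induction.

At the time when $q_k$ reaches $s^*$, the claim, (2.7), and (2.16) give (2.3) at $s=s^*+O(1/n)$. Letting $n\to\infty$ contradicts its failure at $s^*$. □

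For the constructions we divide the observations into blocks. Given $g\in(0,1)$, let block $j\ge1$ have length $m_j=2\lceil(1-g)^{-j}\rceil$, and put $n_j=m_1+\dots+m_j$. Let $\xi_j$ be the mean of the errors in block $j$. For $0<\phi<1-g$, define

$$Z_{j,L}=\sum_{L<l<j}\phi^{l-1}\xi_{j-l}^2,\qquad Z_j=Z_{j,0}.$$

**Lemma 2.3.** *Under Assumptions 2.1 and 2.3, $\sup_j\mathbb E\exp(cn_jZ_j)\le2$ for some $c>0$. If $j$ is the block containing $n$, then, for all $r>0$ and $C\ge0$,*

$$\lim_{L\to\infty}\limsup_{n\to\infty}\frac1{b_n^2}\log\mathbb P\big(n(Z_j+CZ_{j,L})\ge r^2b_n^2\big)\le-\frac{g(1-g)r^2}{2\sigma^2}.$$

*Proof.* Put $\chi_i=m_i\xi_i^2$ and $\psi=\phi/(1-g)<1$. The errors are sub-Gaussian, so $\sup_i\mathbb E\exp(c\chi_i)\le2$ for some $c>0$. Since $n_j\sim2(1-g)^{-j}/g$,

$$\frac{n_j\phi^{l-1}}{m_{j-l}}\le\frac{1+o(1)}{g(1-g)}\psi^{l-1},$$

uniformly in $l$. Jensen's inequality gives

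$$\mathbb E\exp\Big(c(1-\psi)\psi^{-L}\sum_{L<l<j}\psi^{l-1}\chi_{j-l}\Big)\le2.$$

Taking $L=0$ proves the first assertion. The same bound shows that, for each $\varepsilon>0$, the exponential rate of the event $nZ_{j,L}\ge\varepsilon b_n^2$ tends to infinity with $L$.

For fixed $L$, the Gärtner–Ellis theorem gives a large deviation principle for $b_n^{-1}(\sqrt{m_{j-l}}\,\xi_{j-l})_{l\le L}$, with speed $b_n^2$ and rate $|x|^2/(2\sigma^2)$. Apply it to the first $L$ terms of $Z_j$, and then let $L\to\infty$ and $\varepsilon\to0$. □

*Proof of Theorem 2.2(ii).* Choose an admissible number greater than $e$, and a positive $e'$ strictly between them. Take $h\le1/(2\kappa)$ small enough for Proposition 2.2, and $g<h$, such that $e'g(1-g)/h>e$. Choose an integer $N$ with $(1-1/(2\kappa))^N\le e'$.

*The design.* All observations in block $j$ are taken at one level $x_j$, and $y_j$ is their mean. Start with $x_1=0$.

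A *run* beginning at block $s$ follows the record rule, started from $x_s$ with $Q_0=2^{-s}$. It ends at the first block $j\ge s$ with $|y_j|>1/j$. We then take the $N$ steps

$$x_{i+1}=x_i-y_i,\qquad j\le i<j+N, \tag{2.18}$$

and begin a new run at block $j+N$. The first run begins at block $1$.

*A global bound.* Fix a model, and put $w=1/\beta$ and $D_j=x_j-\theta$. Take $\varepsilon>0$ so small that $\phi:=1-h+\varepsilon h<1-g$.

Suppose that $|y_i|\le1/i$. If $|\xi_i|\le1/i$, then $|D_i|\le2\kappa/i$, and $D_i-wM(x_i)=o(|D_i|)$ uniformly as $i\to\infty$. If $|\xi_i|>1/i$, then $|D_i|\le2\kappa|\xi_i|$. In both cases,

$$(D_i-wy_i)^2\le\varepsilon e'D_i^2+\eta_i,\qquad \eta_i:=(1+\varepsilon)w^2\xi_i^2+C\xi_i^2\mathbf 1_{\{|\xi_i|>1/i\}}+C4^{-i},$$

where the last term accounts for finitely many initial indices.

Within a run, let $W_i$ be the upper bound for $e'D_i^2$ given by (2.12). Then

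$$W_{i+1}=(1-h)W_i+h(D_i-wy_i)^2\le\phi W_i+h\eta_i.$$

For every block $j$ of a run beginning at $s$, including its last block, we obtain

$$e'D_j^2\le\phi^{j-s}(D_s^2+C4^{-s})+h\sum_{i=s}^{j-1}\phi^{j-1-i}\eta_i. \tag{2.19}$$

For a step (2.18), the sector condition and convexity give

$$D_{i+1}^2\le(1-1/\kappa)D_i^2+\kappa\xi_i^2\le\big(1-1/(2\kappa)\big)\phi D_i^2+\kappa\xi_i^2.$$

By the choice of $N$, these steps cancel the factor $1/e'$ incurred in (2.19). Thus, if $s<s'$ are the beginnings of successive runs,

$$\phi^{-s'}D_{s'}^2\le\phi^{-s}D_s^2+C\sum_{i=s}^{s'-1}\phi^{-i}(\xi_i^2+4^{-i}).$$

Summing over runs, and using the same estimates for the unfinished one, gives

$$D_j^2\le C(\phi^j+Z_j)\qquad\text{for all }j. \tag{2.20}$$

*The rate.* Let $j$ be the block containing $n$, and fix $L$. For $j-L-N\le i<j$, (2.20) gives $y_i^2+\xi_i^2\le C_L(\phi^j+Z_j)$. We have $j=O(\log n)$ and $b_n^2=o(n/\log^2n)$. By the first assertion of Lemma 2.3, outside a negligible event all these blocks satisfy $|y_i|\le1/i$ and $|\xi_i|\le1/i$.

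Block $j$ then belongs to a run beginning at some $s\le j-L$. Inserting (2.20) for $D_s$ into (2.19), we obtain

$$e'D_j^2\le(1+\varepsilon)hw^2Z_j+CZ_{j,L}+C\phi^j,$$

with $C$ independent of $L$. Since $n\phi^j\to0$, Lemma 2.3 shows that the efficiency is at least $e'g(1-g)/((1+\varepsilon)h)$. Let $\varepsilon\to0$. □

*Proof of Theorem 2.3.* Fix $b_n=n^{1/4}$. In a normal model with $a\beta>\frac12$, the error of (1.1) from a fixed starting point is normal. Its mean is $O(n^{-a\beta})$, and its variance is asymptotic to $a^2/((2a\beta-1)n)$. Its efficiency is therefore $1-(1-1/(a\beta))^2$. The minimum of this expression over $\beta\in[1/\kappa,1]$ is largest for $a=(1+\kappa)/2$, when it equals $1-\delta^2$. Theorem 2.2(i) gives $e^*\ge1-\delta^2$.

Theorem 2.2(ii) and (1.4), at the slopes $1$ and $1/\kappa$, give $\sqrt{1/e^*-1}\ge\delta$. This is the upper bound.

*The asymptotic upper bound.* Let $0<e<\min(e^*,\frac12)$ and $\gamma=e/(1-e)$. By Theorem 2.2(ii), Proposition 2.1 applies with $w=\kappa$ and $\ell_1=\ell_w=\gamma^{-1/2}$. Use (2.15) with $t_k=T=\lceil16/\gamma\rceil$. Since $(T-2)/\sqrt T\ge3/\sqrt\gamma$ and $F_k\le T^\alpha$, we obtain

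$$\kappa-1\le2\lceil16/\gamma\rceil^{(1+\gamma^{-1/2})^2/2}.$$

As $\gamma\to0$, the logarithm of the right-hand side is asymptotic to $\log(1/\gamma)/(2\gamma)$. For fixed $\varepsilon>0$ and large $\kappa$, the inequality therefore fails at $e=(1+\varepsilon)\log\log\kappa/(2\log\kappa)$. Hence $e^*$ is at most this value.

*The asymptotic lower bound.* Let $\gamma<\frac14$ and $G=\kappa/\sqrt\gamma$. Suppose that (2.3) fails for some $u,w,s^*$. Introduce the time $\tau=\int_1^s dt/u(t)$. Write $s=q(\tau)$, and let $q(T)=s^*$. With $v=u-q/2$,

$$\dot q=q/2+v,\qquad \dot J_a=(U+av)^2\quad(a\in\{1,w\}).$$

The triangle inequality in $L^2[0,T]$ and the failure of (2.3) give $\|v\|_2\le\sqrt\gamma\,s^*$. By the Cauchy–Schwarz inequality,

$$q(\tau)=s^*\exp\Big(-\frac{T-\tau}2\Big)-\int_\tau^T\exp\Big(-\frac{t-\tau}2\Big)v(t)\,dt\ge s^*\Big\{\exp\Big(-\frac{T-\tau}2\Big)-\sqrt\gamma\Big\}.$$

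Put $L=\log(1/(4\gamma))$. Then $q(\tau)\ge\sqrt\gamma\,s^*$ whenever $T-\tau\le L$. Since $\kappa s^*>G$, we have $\sqrt\gamma\,s^*>1=q(0)$, and so $T>L$. On $[T-L,T]$,

$$\dot J_1=\big(\sqrt{J_1/\gamma}+q/2+u\big)^2\ge J_1/\gamma+\gamma(s^*)^2/4.$$

Consequently $J_1(s^*)\ge\gamma^2(s^*)^2(\exp(L/\gamma)-1)/4$. The failure of (2.3) also gives $J_1(s^*)<\gamma\kappa^2(s^*)^2$. Thus failure requires

$$\gamma\big((4\gamma)^{-1/\gamma}-1\big)<4\kappa^2.$$

For $0<\varepsilon<1$ and large $\kappa$, this is false at $e=(1-\varepsilon)\log\log\kappa/(2\log\kappa)$. That value is therefore admissible. □

*Proof of Theorem 2.4.* Choose $0<g<h\le1/(2\kappa)$ with $g(1-g)/h>e$, and use the same blocks. Put $\lambda_j=b_{n_j}/\sqrt{n_j}$. Slow variation gives $b_{n_{j+1}}/b_{n_j}\to1$. We can therefore choose positive integers $A_j\uparrow\infty$, with $A_j^3\le j$ and $A_j=O(\log j)$, increasing so slowly that

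$$A_i/A_j\to1,\qquad b_{n_i}/b_{n_j}\to1,\qquad\text{uniformly for }j-2A_j^3\le i\le j.$$

*The design.* We estimate the slope from paired levels, as Venter [16] does. Start with $x_1=0$ and put $c_j=\lambda_j/A_j$. In block $j$, take half of the observations at $x_j+c_j$ and half at $x_j-c_j$. Let $y_j$ be the block mean, and let $d_j$ be the difference of the two half-block means divided by $2c_j$. Let $\hat\beta_j$ be the mean of the $d_i$ with $j-A_j^3<i\le j$, truncated to $[1/\kappa,1]$. Set

$$x_{j+1}=\begin{cases}x_j-hy_j/\hat\beta_j,&|y_j|\le A_j\lambda_j,\\ x_j-y_j,&|y_j|>A_j\lambda_j.\end{cases} \tag{2.21}$$

*A global bound.* Define $w,D_j,\varepsilon,\phi$ as in the proof of Theorem 2.2(ii). The sector condition gives

$$y_j=\mu_jD_j+\xi_j+O(c_j),$$

where $\mu_j\in[1/\kappa,1]$ is the mean of the ratios $M(x)/(x-\theta)$ at the two levels, the ratio at $\theta$ being read as $\beta$. In both cases of (2.21),

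$$|D_{j+1}|\le(1-1/\kappa)|D_j|+|\xi_j|+CA_j\lambda_j.$$

Thus $D_{j+1}^2\le\phi D_j^2+C(\xi_j^2+A_j^2\lambda_j^2)$. The ratio of successive terms of $A_j^2\lambda_j^2$ tends to $1-g>\phi$, so

$$D_j^2\le C(Z_j+A_j^2\lambda_j^2). \tag{2.22}$$

*The rate.* Let $j$ be the block containing $n$, and write $A=A_j$. By Lemma 2.3, outside an event of probability at most $CA^3\exp(-cAb_n^2)$, we have $Z_i\le A\lambda_i^2$ for $j-2A^3\le i\le j$. This exceptional event is negligible. Outside it, for the indices $i<j$ in this range,

$$|\xi_i|\le C\sqrt A\,\lambda_i,\qquad |D_i|\le CA\lambda_i=o(1),$$

by (2.22). In particular, $\mu_i$ and the noiseless parts of $d_i$ tend to $\beta$ uniformly.

For $j-A^3\le i<j$, the noise in the average defining $\hat\beta_i$ is a linear combination of the errors. Its coefficients are deterministic, and their squares sum to $O(1/(Ab_n^2))$. By the sub-Gaussian bound, outside a negligible event all these $\hat\beta_i$ are within any prescribed distance of $\beta$.

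For these indices, in the first case of (2.21), convexity gives

$$D_{i+1}^2\le(1-h)D_i^2+h(D_i-y_i/\hat\beta_i)^2\le\phi D_i^2+(1+\varepsilon)hw^2\xi_i^2+Cc_i^2.$$

In the second case, $|y_i|>A_i\lambda_i$ forces $|\xi_i|+c_i=o(|D_i|)$. Hence $|D_{i+1}|\le(1-1/\kappa+o(1))|D_i|$, and the same bound holds. Iterating over $A^3$ blocks gives

$$D_j^2\le(1+\varepsilon)hw^2Z_j+C\lambda_j^2\Big\{A^2\Big(\frac\phi{1-g}\Big)^{A^3}+A^{-2}\Big\}.$$

The last term is $o(b_n^2/n)$, and $|X_n-x_j|=c_j=o(b_n/\sqrt n)$. By Lemma 2.3, the efficiency is at least $g(1-g)/((1+\varepsilon)h)$. Letting $\varepsilon\to0$ completes the proof. □
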